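\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\vp}{\varphi}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_{\bf n}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Uad}{\mathcal{U}_{\rm ad}}
\newcommand{\Zad}{\mathcal{Z}_{\rm ad}}
\newcommand{\Zs}{\mathcal{Z}_\sharp}
\newcommand{\VC}{V_{\mathbb C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\la}{\langle}
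\newcommand{\ra}{\rangle}

\begin{document}

\title{Resonant drug controls and the limit control problem for a phase field tumor growth model with vanishing hyperbolic relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider a viscous Cahn--Hilliard tumor growth model with constant proliferation rate and an inertial term $\alpha\partial_{tt}\mu$. We ask what becomes of its optimal control problem as $\alpha\searrow0$ if the cytotoxic drug is a control subject only to pointwise bounds. Such controls can resonate with the chemical potential. For a class of potentials that includes the logarithmic and double obstacle ones, we identify the limit as a control problem for an averaged system, in which the drug depends on an additional variable in a compact group. The optimal values converge to the value of this problem. We then compare it with the value for $\alpha=0$, for potentials of regular or logarithmic type and suitably regular data. If there is a terminal cost and the dose bounds are constant, the limit value is strictly smaller, unless every optimal control for $\alpha=0$ hits the terminal target exactly or has a drug component identically equal to one of the bounds. Without terminal cost, the two values agree if the drug is expensive enough. In an example with a cheap drug and the logarithmic potential, their ratio is at most $3/8+\varepsilon$, and the separation from the pure phases is not uniform in $\alpha$.
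\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^3$ be a bounded, connected open set with smooth boundary $\Gamma$ and outward normal derivative $\dn$. We fix $T>0$ and write $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. For $\alpha\in[0,1]$ we are concerned with the following problem.

\medskip\noindent
{\bf (CP$_\alpha$)}\quad Minimize
\begin{equation}\label{cost}
\frac{b_1}2\int_Q|\vp-\widehat\vp_Q|^2+\frac{b_2}2\int_\Omega|\vp(T)-\widehat\vp_\Omega|^2
+\frac{b_3}2\int_Q|u|^2+\kappa\,\mathcal G(u)+\int_Q\Bigl(\frac{b_4}2z^2+b_5z\Bigr)
\end{equation}
subject to the state system
\begin{align}
&\alpha\partial_{tt}\mu+\dt\vp-\Delta\mu=P(\sigma+\chi(1-\vp)-\mu)-h(\vp)z&&\text{in }Q,\label{ss1}\\
&\tau\dt\vp-\Delta\vp+\xi+F_2'(\vp)=\mu+\chi\sigma,\quad\xi\in\partial F_1(\vp)&&\text{in }Q,\label{ss2}\\
&\dt\sigma-\Delta\sigma=-\chi\Delta\vp-P(\sigma+\chi(1-\vp)-\mu)+u&&\text{in }Q,\label{ss3}\\
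&\dn\mu=\dn\vp=\dn\sigma=0&&\text{on }\Sigma,\label{ss4}\\
&\mu(0)=\mu^0,\quad\dt\mu(0)=\mu^1,\quad\vp(0)=\vp^0,\quad\sigma(0)=\sigma^0&&\text{in }\Omega,\label{ss5}
\end{align}
and to the constraints
\[
u\in\Uad:=\{v\in L^\infty(Q):\underline u\le v\le\overline u\},\qquad
z\in\Zad:=\{v\in L^\infty(Q):\underline z\le v\le\overline z\}.
\]
The initial conditions for $\mu$ are dropped if $\alpha=0$. We write $J_\alpha(u,z)$ for the cost of a control and $m_\alpha$ for the infimum of $J_\alpha$.

The system is a variant of the tumor growth model of \cite{HZO}. Its unknowns are the chemical potential $\mu$, the phase field $\vp$, which equals $-1$ in healthy tissue and $1$ in the tumor, and the nutrient $\sigma$. The positive constants $\tau,\chi,P$ measure viscosity, chemotaxis and proliferation. The control $u$ supplies nutrient, and $z\ge0$ is the dose of a cytotoxic drug with efficacy $h(\vp)$. The main examples for $F=F_1+F_2$ are the quartic potential, the double obstacle potential, and the logarithmic potential, for which
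\begin{equation}\label{log}
F_1(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)\ \text{ on }[-1,1],\qquad F_2(r)=-k_1r^2,
\end{equation}
with $k_1>1$ and $F_1=+\infty$ outside $[-1,1]$.

Colli, Rocca and Sprekels \cite{CRS3} proved that {\bf (CP$_\alpha$)} converges to {\bf (CP$_0$)} if $u$ is the only control and $z$ is a fixed bounded function in $H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$. They regard the exclusion of $z$ from the controls as a technical restriction. We ask: \emph{what is the limit problem if the drug is a control?} It turns out not to be {\bf (CP$_0$)} in general. Eliminating $\dt\vp$ from \eqref{ss1} gives
\[
\alpha\partial_{tt}\mu+(-\Delta+P+1/\tau)\mu=-h(\vp)z+\dots,
\]
a wave equation with eigenfrequencies $\omega_k/\sqrt\alpha$. A bounded dose oscillating at one of them can produce a chemical potential of size $\alpha^{-1/2}$, and hence oscillations of $\vp$ of size one. These interact with the nonlinearities, and an optimal control can profit from them. We prove the following results.

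\begin{itemize}
\item For all three potentials, and without any condition on the spectrum of $\Omega$, the states are described in strong norms by a well-posed averaged system (Theorems~\ref{thm:wp} and~\ref{thm:states}). The values $m_\alpha$ converge to the minimum $m_\sharp\le m_0$ of a control problem for this system, and we determine the $\Gamma$-limit of $J_\alpha$ (Theorem~\ref{thm:gamma}).
\item Let the smoothness assumption {\bf (A7)} hold, which admits the quartic and logarithmic potentials. If $b_2>0$ and the dose bounds are constant, then $m_\sharp<m_0$ as soon as {\bf (CP$_0$)} has an optimal control with $z\not\equiv\underline z$, $z\not\equiv\overline z$ and $\vp(T)\ne\widehat\vp_\Omega$ (Theorem~\ref{thm:gap}). Corollary~\ref{cor:gap} gives explicit data for which this happens. If $b_2=0$ and $b_4$ is large compared with $b_1$, then $m_\sharp=m_0$ (Theorem~\ref{thm:dich}).
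\item The gap is not merely an effect of the terminal cost. In an example with $b_2=0$, a short horizon, a cheap drug and the potential \eqref{log}, no dose moves the unrelaxed phase field out of a small $L^2$ ball around $0$. For the relaxed system, bounded doses bring it arbitrarily close to $-1$ at suitable times as $\alpha\searrow0$, and $m_\sharp\le(3/8+\varepsilon)m_0$ (Theorem~\ref{thm:ex}).
\end{itemize}
As in \cite{CRS3}, $P$ is constant. For nonconstant $P$ the fast dynamics is nonlinear, and our method does not apply.

Let us comment on earlier work. The inertial term for the chemical potential was introduced for the viscous Cahn--Hilliard equation in \cite{CS1}. A related control problem and its limit were studied in \cite{CS2}; there the control acts through an ordinary differential equation, which smooths it in time. For \eqref{ss1}--\eqref{ss5}, well-posedness and the limit $\alpha\searrow0$ for fixed sources, with an error estimate, are due to \cite{CRS1}. The problem with both controls and fixed $\alpha>0$ was treated in \cite{CRS2}. In the asymptotic results of \cite{CS1,CS2,CRS1,CRS3}, the limit is always the unrelaxed system.

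For ordinary differential equations, it is classical that rapidly oscillating controls may invalidate the formal reduction of a singularly perturbed problem. See Dontchev and Veliov \cite{DV} for terminal costs depending on fast variables, and Gaitsgory \cite{Ga} and Artstein and Gaitsgory \cite{AG} for the averaging approach. The idea of changing a nonlinear dynamics by fast forcing is that of vibrational control \cite{Me}. The infinite-dimensional results \cite{GT,Sw} concern value functions of stochastic systems and do not cover undamped fast waves or singular potentials. We borrow the filtering of a fast unitary group from the theory of singular limits \cite{Sch} (see \cite{HKM} for resonant averaging with an arbitrary spectrum). We also use two-scale convergence \cite{Ng,Al} in an almost periodic form \cite{CG}.

The difficulty specific to our problem is that neither a separation property nor a uniform $L^2$ bound for $\xi$ is at our disposal. We overcome it in two steps. A change of variables makes the singular part of the system skew-adjoint while keeping $\partial F_1$ a subdifferential. Then a comparison argument passes to the limit using only convexity and an $L^1$ bound for $\xi$.

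Section~\ref{sec:setting} contains the assumptions and the averaged system. The convergence of the states and of the control problems is proved in Sections~\ref{sec:states} and~\ref{sec:control}. Section~\ref{sec:compare} compares the limit with {\bf (CP$_0$)}, and Section~\ref{sec:ex} gives the example. Unless otherwise stated, $C$ denotes constants that may depend on the data of the state system, the control bounds and the targets, but not on $\alpha$, on the admissible controls, or on the weights in \eqref{cost}.

\section{General setting and the averaged state system}\label{sec:setting}

We put $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $W:=\{v\in H^2(\Omega):\dn v=0\}$, and mark complexifications by the subscript $\mathbb C$. The inner product and norm of $H$ and $H_{\mathbb C}$ are $(\cdot,\cdot)$ and $\|\cdot\|$. The following assumptions are in force throughout.
\begin{itemize}
\item[\bf (A1)] $\tau$, $\chi$ and $P$ are positive constants.
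\item[\bf (A2)] $F_1:\mathbb R\to[0,+\infty]$ is convex, lower semicontinuous, finite near $0$, and $F_1(0)=0$. Moreover, $F_2\in C^2(\mathbb R)$, and $F_2'$ is Lipschitz continuous.
\item[\bf (A3)] $h:\mathbb R\to[0,+\infty)$ is bounded and Lipschitz continuous.
\item[\bf (A4)] $\mu^0,\sigma^0\in V$, $\mu^1\in H$, $\vp^0\in W$, and $\partial F_1(\vp^0)$ has a selection in $H$.
\item[\bf (A5)] $\underline u\le\overline u$ and $0\le\underline z\le\overline z$ belong to $L^\infty(Q)$.
\item[\bf (A6)] $b_1,b_2,b_5,\kappa\ge0$, $b_3,b_4>0$, $\widehat\vp_Q\in L^2(Q)$, $\widehat\vp_\Omega\in H$, and $\mathcal G:L^2(Q)\to[0,+\infty)$ is convex and continuous.
\end{itemize}
By \cite[Thm.~2.2]{CRS1}, for $\alpha>0$ and $u,z\in L^\infty(Q)$ the state system, with \eqref{ss1} understood in $V^*$, has a unique solution such that
\begin{equation}\label{reg}
\begin{split}
&\mu\in H^2(0,T;V^*)\cap W^{1,\infty}(0,T;H)\cap L^\infty(0,T;V),\qquad\xi\in L^\infty(0,T;H),\\
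&\vp\in W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W),\\
&\sigma\in H^1(0,T;H)\cap L^2(0,T;W).
\end{split}
\end{equation}
For $\alpha=0$ we require $\mu\in L^2(0,T;W)$, $\vp\in H^1(0,T;H)\cap L^2(0,T;W)$, $\xi\in L^2(Q)$ and $\sigma\in H^1(0,T;V^*)\cap L^2(0,T;V)$. This case is included in Theorem~\ref{thm:wp} below.

Let $0=\lambda_0<\lambda_1<\dots$ be the distinct Neumann eigenvalues of $-\Delta$, with eigenprojections $\Pi_k$. With Neumann conditions understood, we set
\[
B:=P-\Delta,\qquad M:=I+\tau B,\qquad\Lambda:=(M/\tau)^{1/2},\qquad M_0:=1+\tau P,
\]
and we endow $V$ with the norm $\|M^{1/2}\cdot\|$. The eigenvalues of $\Lambda$ are $\omega_k:=(\lambda_k+P+1/\tau)^{1/2}$.

Let $G$ be the closure of the curve $\gamma(\theta):=(e^{i\omega_k\theta})_{k\ge0}$, $\theta\in\mathbb R$, in the countable product of unit circles. It is a compact metrizable abelian group. We denote by $\E$ the integral in $g\in G$ with respect to the Haar probability measure. A monomial in the $g_k$ and $\bar g_k$ restricts to $e^{i\nu\theta}$ on $\gamma$. If $\nu=0$, it equals $1$ on $G$; otherwise it is a nontrivial character and has mean zero. In particular,
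\begin{equation}\label{orth}
\E g_k=0,\qquad\E(g_jg_k)=0,\qquad\E(g_j\bar g_k)=\delta_{jk}.
\end{equation}
The formula $ga:=\sum_kg_k\Pi_ka$ defines a strongly continuous unitary action on $H_{\mathbb C}$, on $\VC$ and on the dual of $\VC$. We put
\[
g^\alpha(t):=\gamma\bigl((t-T)/\sqrt\alpha\bigr),
\]
so that $g^\alpha(t)$ acts as $e^{i(t-T)\Lambda/\sqrt\alpha}$ and $g^\alpha(T)$ is the identity.

The new unknown is a triple $U=(\psi,a,s)$ in the real Hilbert space $\cH:=H\times\VC\times H$, with
\[
(U,U')_{\cH}:=(B^{-1}M\psi,\psi')+\tau\re(M^{1/2}a,M^{1/2}a')+\chi^{-2}(s,s').
\]
We use the Hilbert triplet $\cV\subset\cH\subset\cV^*$ with $\cV:=V\times\VC\times V$, and the spaces
\[
\cW:=H^1(0,T;\cV^*)\cap L^2(0,T;\cV)\ \subset\ \cX:=C^0([0,T];\cH)\cap L^2(0,T;\cV).
\]
The group acts on them by $gU:=(\psi,ga,s)$. For $g\in G$ we define the linear maps
\begin{align*}
\vp_g[U]&:=\psi+\re(ga),\qquad\sigma_g[U]:=s-PB^{-1}\psi+\tau P\re(ga),\\
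\pi_g[U]&:=B^{-1}(\psi+\chi^{-2}Ps)-\tau\re(ga).
\end{align*}
We always abbreviate
\[
R:=P(\sigma+\chi(1-\vp)),\qquad f:=R-h(\vp)z,\qquad\eta:=-\Delta\vp+\xi+F_2'(\vp)-\chi\sigma.
\]
With $\vp=\vp_g[U]$ and $\sigma=\sigma_g[U]$, we define $\cA_g(U;u,z)\in\cV^*$ by
\begin{equation}\label{defA}
\begin{split}
\la\cA_g(U;u,z),U'\ra:={}&(\nabla\vp,\nabla\vp_g[U'])+\chi^{-2}(\nabla\sigma-\chi\nabla\vp,\nabla s')\\
&+(F_2'(\vp)-\chi\sigma,\vp_g[U'])+\chi^{-2}(R-u,s')-(f,\pi_g[U']).
\end{split}
\end{equation}

\begin{lemma}\label{lem:change}
Let $\alpha>0$, let $(\mu,\vp,\xi,\sigma)$ solve the state system, and define $U_\alpha=(\psi,a,s)$ by
\begin{gather*}
\psi:=\vp+\alpha M^{-1}\dt\mu,\qquad s:=\sigma+PB^{-1}(\vp+\alpha\dt\mu),\\
g^\alpha a:=-\alpha M^{-1}\dt\mu-\frac{i\sqrt\alpha}{\tau}\Lambda^{-1}\mu.
\end{gather*}
Then $U_\alpha\in\cW$, $\vp=\vp_{g^\alpha}[U_\alpha]$, $\sigma=\sigma_{g^\alpha}[U_\alpha]$, and, a.e.\ in $(0,T)$,
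\begin{equation}\label{exact}
\la\dt U_\alpha+\cA_{g^\alpha}(U_\alpha;u,z),U'\ra+(\xi,\vp_{g^\alpha}[U'])=0\quad\text{for all }U'\in\cV.
\end{equation}
Moreover, $U_\alpha(0)\to U^0:=(\vp^0,0,\sigma^0+PB^{-1}\vp^0)$ in $\cH$ as $\alpha\searrow0$.
\end{lemma}

\begin{proof}
By \eqref{reg}, $\tilde a:=g^\alpha a$ belongs to $H^1(0,T;\VC)\cap L^\infty(0,T;W_{\mathbb C})$. Hence $a\in H^1(0,T;\VC)$ and $U_\alpha\in\cW$. The formulas for $\vp$ and $\sigma$ follow from $\alpha\dt\mu=-M\re\tilde a$. Equations \eqref{ss1} and \eqref{ss2} read
\[
\tau\dt\vp=\mu-\eta,\qquad\alpha\partial_{tt}\mu=f-\dt\vp-B\mu=f+\tau^{-1}(\eta-M\mu).
\]
Differentiating the definitions and using $g^\alpha\dt a=\dt\tilde a-i\alpha^{-1/2}\Lambda\tilde a$, we obtain
\begin{align}
&B^{-1}M\dt\psi+\eta=B^{-1}f,\label{e1}\\
&\tau Mg^\alpha\dt a+\eta=-\tau f,\label{e2}\\
&\dt s-\Delta\sigma+\chi\Delta\vp+R-u=PB^{-1}f.\label{e3}
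\end{align}
We test these by $\psi'$, $g^\alpha a'$ and $\chi^{-2}s'$, take real parts and add. This gives \eqref{exact}. The last assertion is clear from {\bf (A4)}.
\end{proof}

Thus $\alpha$ enters \eqref{exact} only through $g^\alpha$. Next, uniformly in $g$ and in control values within the given bounds,
\begin{align}
&\|\cA_g(U_1;u_1,z_1)-\cA_g(U_2;u_2,z_2)\|_{\cV^*}\le C\bigl(\|U_1-U_2\|_{\cV}+\|u_1-u_2\|+\|z_1-z_2\|\bigr),\label{lip}\\
&\la\cA_g(U_1;u,z)-\cA_g(U_2;u,z),U_1-U_2\ra\ge c_0\|U_1-U_2\|_{\cV}^2-C\|U_1-U_2\|_{\cH}^2,\label{mon}
\end{align}
with some $c_0>0$. Indeed, the second line of \eqref{defA} defines a Lipschitz map of $\cH$ into itself. The first line is a bounded bilinear form on $\cV$, and for $U'=U$ it is at least
\[
\tfrac12\|\nabla\vp\|^2+\tfrac12\chi^{-2}\|\nabla s\|^2-\chi^{-2}\|\nabla(\sigma-s)\|\,\|\nabla s\|.
\]
Since $\|\vp-\psi\|_V+\|\sigma-s\|_V\le C\|U\|_{\cH}$, \eqref{mon} follows.

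We now introduce the convex, lower semicontinuous functionals
\[
\Phi_g(U):=\int_\Omega F_1(\vp_g[U]),\qquad\Phi(U):=\E\,\Phi_g(U),
\]
and denote by $\partial\Phi$ the subdifferential from $\cV$ to $\cV^*$. The drug controls of the limit problem form the set
\[
\Zs:=\{Z\in L^\infty(Q\times G):\ \underline z\le Z\le\overline z\}\supset\Zad.
\]
For $(u,Z)\in\Uad\times\Zs$, the \emph{averaged state system} is
\begin{equation}\label{av}
\dt U+\E\,\cA_g(U;u,Z(\cdot,g))+\Xi=0,\quad\Xi\in\partial\Phi(U)\quad\text{a.e.\ in }(0,T),\qquad U(0)=U^0.
\end{equation}
Formally, it consists of the means over $G$ of \eqref{e1} and \eqref{e3}, together with the amplitude equations
\[
\tau^2\omega_k^2\,\dt\Pi_ka+\Pi_k\E\bigl[\bar g_k(\eta+\tau f)\bigr]=0,\qquad k\ge0,
\]
where $\eta$ and $f$ are evaluated at $\vp_g[U]$, $\sigma_g[U]$ and $Z(\cdot,g)$.

\begin{theorem}\label{thm:wp}
For every $(u,Z)\in\Uad\times\Zs$, \eqref{av} has a unique solution $U\in\cW$, and $\Phi(U)\in L^1(0,T)$. If $\widetilde U\in\cW$ solves \eqref{av} with the right-hand side $0$ replaced by $r\in L^2(0,T;\cV^*)$, then
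\begin{equation}\label{stab}
\|U-\widetilde U\|_{\cX}\le C\|r\|_{L^2(0,T;\cV^*)}.
\end{equation}
If $Z=z\in\Zad$, then $a=0$, and $\vp=\psi$, $\sigma=s-PB^{-1}\psi$ are the components of the unique solution to the state system with $\alpha=0$. This solution satisfies
\begin{equation}\label{bd0}
\|\vp\|_{H^1(0,T;H)\cap L^\infty(0,T;V)\cap L^2(0,T;W)}+\|\xi\|_{L^2(Q)}+\|\sigma\|_{C^0([0,T];H)\cap L^2(0,T;V)}\le C.
\end{equation}
\end{theorem}

\begin{proof}
Estimate \eqref{stab}, and with it uniqueness, follows from \eqref{mon}, the monotonicity of $\partial\Phi$ and Gronwall's lemma.

For existence, we freeze the second line of \eqref{defA} at a given element of $C^0([0,T];\cH)$. The problem for $(\psi,a)$ is then the gradient flow in $H\times\VC$ of the convex, lower semicontinuous functional $\frac12\E\|\nabla\vp_g[U]\|^2+\Phi(U)$, which does not involve $s$. The forcing is square integrable in time, and the initial energy is finite. By \cite[Thm.~3.6]{Br}, there is a unique solution in $H^1(0,T;H\times\VC)$, with bounded energy. Then $s$ solves a linear heat equation with source in $L^2(0,T;V^*)$. Let $D$ be the difference of the solutions for two frozen functions with difference $\widetilde D$. The proof of \eqref{mon} gives $\|D(t)\|_{\cH}^2\le C\int_0^t\|\widetilde D\|_{\cH}^2$. Hence an iterate of the solution map is a contraction, and its fixed point solves \eqref{av}.

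Since $0\le\Phi(U)\le\la\Xi,U\ra$, we have $\Phi(U)\in L^1(0,T)$, and testing by $U$ gives $\|U\|_{\cX}\le C$. The energy estimate for the gradient flow then bounds $\psi$ in $H^1(0,T;H)\cap L^\infty(0,T;V)$.

Now let $Z=z$. By the invariance of the Haar measure and of $U^0$, also $g'U$ is a solution for every $g'\in G$. Thus $g'a=a$, and $a=0$ by \eqref{orth}. The subdifferential of $\frac12\|\nabla\psi\|^2+\int_\Omega F_1(\psi)$ in $H$ is $-\Delta+\partial F_1$, its domain lies in $W$, and $(-\Delta\psi,\xi)\ge0$ there. Therefore \eqref{e1}, \eqref{e3} and \eqref{bd0} hold. With $\mu:=\tau\dt\vp+\eta=B^{-1}(f-\dt\vp)$, this is the state system for $\alpha=0$. Conversely, any solution to that system satisfies \eqref{e1} and \eqref{e3}. It yields a solution to \eqref{av} with $a=0$, because $\E\re(ga')=0$ and, by Jensen's inequality, $\Phi(U')\ge\int_\Omega F_1(\psi')$.
\end{proof}

By \eqref{lip} and \eqref{stab}, $U\in\cX$ depends Lipschitz continuously on $(u,Z)$ with respect to the $L^2$ norms. Moreover, {\bf (CP$_0$)} has a solution. This follows by the direct method from \eqref{bd0}, the Aubin--Lions lemma and the maximal monotonicity of $\partial F_1$.

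\section{Convergence of the states}\label{sec:states}

Let $\alpha_n\searrow0$, and write $g^n:=g^{\alpha_n}$. We say that $z_n\in\Zad$ \emph{two-scale converges} to $Z\in L^2(Q\times G)$ if
\[
\int_0^T\bigl(z_n(t),Y(t,g^n(t))\bigr)\,dt\to\E\int_QZY\quad\text{for all }Y\in L^2(0,T;C^0(G;H)).
\]
In this case $z_n\to\E Z$ weakly in $L^2(Q)$. We fix nonnegative functions $\rho_j\in C^0(G)$ with $\E\rho_j=1$ whose supports shrink to the identity. The next lemma adapts standard facts \cite{Al,CG} to our setting.

\begin{lemma}\label{lem:two}
{\rm(i)} If $Y\in L^1(0,T;C^0(G))$, then $\int_0^tY(\cdot,g^n)\to\int_0^t\E Y$ uniformly in $t\in[0,T]$.

{\rm(ii)} Every sequence in $\Zad$ has a two-scale convergent subsequence. Any two-scale limit $Z$ belongs to $\Zs$ and satisfies $\|Z\|_{L^2(Q\times G)}\le\liminf\|z_n\|_{L^2(Q)}$.

{\rm(iii)} Every $Z\in\Zs$ is the two-scale limit of some $z_n\in\Zad$ with $\|z_n\|_{L^2(Q)}\to\|Z\|_{L^2(Q\times G)}$.
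\end{lemma}

\begin{proof}
(i) For the product of a step function of time and a monomial, the integral can be computed directly. By the Stone--Weierstrass theorem, such products span a dense subspace.

(ii) The space of test functions is separable, and $\|Y(\cdot,g^n)\|_{L^2(Q)}\to\|Y\|_{L^2(Q\times G)}$ by (i). Hence the functionals defined by $z_n$ converge pointwise along a subsequence, and the limit is bounded by $\liminf\|z_n\|_{L^2(Q)}\|Y\|_{L^2(Q\times G)}$. This gives $Z$ and the inequality. The constraints follow by taking $Y\ge0$.

(iii) The convolutions $Z^j$ of $Z$ with $\rho_j$ belong to $L^2(0,T;C^0(G;H))$, satisfy the constraints for every $g$, and tend to $Z$ in $L^2(Q\times G)$. By (i), the functions $Z^j(t,g^n(t))$ have the required properties for $Z^j$. A diagonal argument over a countable dense set of test functions concludes the proof.
\end{proof}

\begin{theorem}\label{thm:states}
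Let $u_n\in\Uad$ converge to $u$ weakly in $L^2(Q)$, and let $z_n\in\Zad$ two-scale converge to $Z$. Let $(\mu_n,\vp_n,\xi_n,\sigma_n)$ be the associated states for $\alpha=\alpha_n$, let $U_n$ be given by Lemma~\ref{lem:change}, and let $U=(\psi,a,s)$ solve \eqref{av}. Then $U_n\to U$ strongly in $\cX$. In particular,
\begin{align*}
&\vp_n-\psi-\re(g^na)\to0,\quad\sigma_n-\sigma_{g^n}[U]\to0&&\text{in }C^0([0,T];H)\cap L^2(0,T;V),\\
&\sqrt{\alpha_n}\,\mu_n+\tau\Lambda\operatorname{Im}(g^na)\to0&&\text{in }C^0([0,T];H).
\end{align*}
\end{theorem}

\begin{proof}
Since the limit is prescribed, it suffices to prove convergence along a subsequence.

\smallskip\noindent{\bf Step 1: Estimates.}
We test \eqref{exact} by $U_n$. By \eqref{mon} and $\xi_n\vp_n\ge0$,
\[
\|U_n\|_{\cX}^2+\int_Q\xi_n\vp_n\le C.
\]
Choose $r_0>0$ with $F_1(\pm r_0)<+\infty$. The subgradient inequality yields $r_0|\xi_n|\le\xi_n\vp_n+\max F_1(\pm r_0)$, so that $\xi_n$ is bounded in $L^1(Q)$. Let $\Pi^N:=\sum_{k\le N}\Pi_k$ act componentwise. As eigenfunctions are bounded, \eqref{exact} shows that the finite-dimensional functions $\Pi^NU_n$ are bounded in $W^{1,1}(0,T)$ for every $N$. Hence, along a subsequence,
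\begin{equation}\label{hat}
U_n\to\widehat U\ \text{ weakly, and }\ \Pi^NU_n\to\Pi^N\widehat U\ \text{ strongly, in }L^2(0,T;\cV),\text{ for every }N.
\end{equation}

\smallskip\noindent{\bf Step 2: Oscillating remainders.}
Call a sequence $D_n$ \emph{negligible} if $D_n\to0$ weakly in $L^2(0,T;\cV^*)$ and $\sup_n\|(I-\Pi^N)D_n\|_{L^2(0,T;\cV^*)}\to0$ as $N\to\infty$. For such a sequence and any $U'\in L^2(0,T;\cV)$,
\begin{equation}\label{negl}
\int_0^t\la D_n,U_n-U'\ra\to0\quad\text{uniformly in }t.
\end{equation}
To see this, split $U_n-U'$ into $(I-\Pi^N)(U_n-U')$, $\Pi^N(U_n-\widehat U)$ and $\Pi^N(\widehat U-U')$, and use \eqref{hat}.

If $Y\in L^2(0,T;C^0(G;\cV^*))$, then $Y(\cdot,g^n)-\E Y$ is negligible. Indeed, it converges weakly by Lemma~\ref{lem:two}(i), and $(I-\Pi^N)Y\to0$ in $L^2(0,T;C^0(G;\cV^*))$ because $G$ is compact. We claim that also
\[
D_n:=\cA_{g^n}(U;u_n,z_n)-\E\,\cA_g(U;u,Z(\cdot,g))
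\]
is negligible. The part without controls is of the type just discussed. The controls enter $\la\cA_{g^n},U'\ra$ through
\[
-\chi^{-2}(u_n,s')+\bigl(z_n,h(\vp_{g^n}[U])\,\pi_{g^n}[U']\bigr).
\]
This has the correct weak limit, since $h(\vp_g[U])\pi_g[U']$ is an admissible two-scale test function. It is bounded by $C(\|\psi'\|+\|a'\|+\|s'\|)$, and hence by $C\omega_{N+1}^{-1}\|U'\|_{\cV}$ if $\Pi^NU'=0$. The claim follows.

\smallskip\noindent{\bf Step 3: Lower semicontinuity.}
If $t_n\to t_*$ in $[0,T]$, then
\begin{equation}\label{lsc}
\liminf_{n\to\infty}\int_0^{t_n}\Phi_{g^n}(U_n)\ge\int_0^{t_*}\Phi(\widehat U).
\end{equation}
For the proof, define $\Phi_g^\nu$ by replacing $F_1$ with its Moreau--Yosida approximation of index $\nu>0$. By convexity,
\[
\Phi_{g^n}(U_n)\ge\Phi^\nu_{g^n}(\widehat U)+\la Y(\cdot,g^n),U_n-\widehat U\ra,\qquad Y(t,g):=(\Phi_g^\nu)'(\widehat U(t)).
\]
Here $Y\in L^2(0,T;C^0(G;\cV^*))$, so the integral of the last term tends to zero by \eqref{negl} and \eqref{hat}. The integral of $\Phi^\nu_{g^n}(\widehat U)$ tends to $\int_0^{t_*}\E\,\Phi_g^\nu(\widehat U)$ by Lemma~\ref{lem:two}(i). Monotone convergence as $\nu\searrow0$ gives \eqref{lsc}.

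\smallskip\noindent{\bf Step 4: Comparison.}
We know that $\Phi_g(U)$ is integrable in $g$, but this gives no information along the curve $g^n$. We therefore compare $U_n$ with $U^j:=\E[\rho_j(g)\,gU]$. We have $U^j(0)=U^0$ and $U^j\to U$ in $\cW$. By Jensen's inequality, for every $g$,
\[
\Phi_g(U^j(t))\le\Psi_j(t,g):=\int_G\rho_j(g^{-1}g')\,\Phi_{g'}(U(t))\,dg',
\]
where $\Psi_j\in L^1(0,T;C^0(G))$ and $\E\Psi_j=\Phi(U)$. With $S:=U_n-U^j$, the subgradient inequality gives
\[
-(\xi_n,\vp_{g^n}[S])\le\Psi_j(\cdot,g^n)-\Phi_{g^n}(U_n).
\]
We subtract \eqref{av} from \eqref{exact} and test by $S$. We apply \eqref{mon} to the pair $U_n,U^j$ and \eqref{lip} to the pair $U^j,U$. Since $S$ is bounded in $L^2(0,T;\cV)$, we obtain
\begin{equation}\label{rel}
\frac12\|S(t)\|_{\cH}^2+c_0\int_0^t\|S\|_{\cV}^2\le\frac12\|U_n(0)-U^0\|_{\cH}^2+C\int_0^t\|S\|_{\cH}^2+C\|U-U^j\|_{\cW}+I_{n,j}(t),
\end{equation}
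where $C$ is independent of $n$ and $j$, and
\[
I_{n,j}(t):=\int_0^t\Bigl(\Psi_j(\cdot,g^n)-\Phi_{g^n}(U_n)+\la\Xi,U_n-U\ra-\la D_n,S\ra\Bigr).
\]
Fix $j$, and let $t_n$ be a maximum point of $I_{n,j}$. Along any subsequence with $t_n\to t_*$, Lemma~\ref{lem:two}(i) and \eqref{hat}--\eqref{lsc} yield
\[
\limsup_{n\to\infty}I_{n,j}(t_n)\le\int_0^{t_*}\bigl(\Phi(U)-\Phi(\widehat U)+\la\Xi,\widehat U-U\ra\bigr)\le0,
\]
because $\Xi\in\partial\Phi(U)$. Gronwall's lemma applied to \eqref{rel} now gives
\[
\limsup_{n\to\infty}\|U_n-U^j\|_{\cX}^2\le C\|U-U^j\|_{\cW},
\]
and the assertion follows as $j\to\infty$.
\end{proof}

\section{Convergence of the optimal control problems}\label{sec:control}

The limit problem is the following.

\medskip\noindent
{\bf (CP$_\sharp$)}\quad Minimize over $\Uad\times\Zs$ the functional
\begin{align*}
J_\sharp(u,Z):={}&\frac{b_1}2\int_Q\Bigl(|\psi-\widehat\vp_Q|^2+\frac12|a|^2\Bigr)+\frac{b_2}2\|\psi(T)+\re a(T)-\widehat\vp_\Omega\|^2\\
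&+\frac{b_3}2\int_Q|u|^2+\kappa\,\mathcal G(u)+\E\int_Q\Bigl(\frac{b_4}2Z^2+b_5Z\Bigr),
\end{align*}
where $(\psi,a,s)$ solves \eqref{av}.

\medskip\noindent
We denote its infimum by $m_\sharp$ and put
\[
\widehat J(u,z):=\inf\{J_\sharp(u,Z):\ Z\in\Zs,\ \E Z=z\}.
\]
By Theorem~\ref{thm:wp}, $J_\sharp=J_0$ on $\Uad\times\Zad$. Hence $\widehat J\le J_0$ and $m_\sharp\le m_0$.

\begin{theorem}\label{thm:gamma}
Assume {\bf (A1)}--{\bf (A6)}.

{\rm(i)} As $\alpha\searrow0$, $J_\alpha$ $\Gamma$-converges to $\widehat J$ on $\Uad\times\Zad$ with respect to the weak topology of $L^2(Q)^2$.

{\rm(ii)} Problem {\bf (CP$_\sharp$)} has a solution, and $\lim_{\alpha\searrow0}m_\alpha=m_\sharp$.

{\rm(iii)} Let $\alpha_n\searrow0$, and let $(u_n,z_n)$ be admissible with $J_{\alpha_n}(u_n,z_n)-m_{\alpha_n}\to0$. Then there are a subsequence and a solution $(u,Z)$ to {\bf (CP$_\sharp$)} such that $u_n\to u$ strongly in $L^2(Q)$, $z_n$ two-scale converges to $Z$, and
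\begin{equation}\label{defect}
\|z_n-\E Z\|_{L^2(Q)}\to\|Z-\E Z\|_{L^2(Q\times G)}.
\end{equation}
If $m_\sharp<m_0$, then no subsequence of $z_n$ converges strongly in $L^2(Q)$.
\end{theorem}

\begin{proof}
In the situation of Theorem~\ref{thm:states}, the two tracking terms of $J_{\alpha_n}(u_n,z_n)$ converge to those of $J_\sharp(u,Z)$. For the first, we use Lemma~\ref{lem:two}(i) and the identity
\[
\E\|\vp_g[U]-\widehat\vp_Q\|^2=\|\psi-\widehat\vp_Q\|^2+\tfrac12\|a\|^2,
\]
which follows from \eqref{orth}. For the second, we recall that $g^n(T)$ is the identity. The term with $b_5$ converges as well. The remaining terms are lower semicontinuous, by convexity and Lemma~\ref{lem:two}(ii). Thus
\begin{equation}\label{liminf}
J_\sharp(u,Z)\le\liminf_{n\to\infty}J_{\alpha_n}(u_n,z_n).
\end{equation}
On the other hand, for any $(u,Z)\in\Uad\times\Zs$ the sequence from Lemma~\ref{lem:two}(iii) satisfies
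\begin{equation}\label{recov}
J_{\alpha_n}(u,z_n)\to J_\sharp(u,Z).
\end{equation}
Assertion (i) follows from these two facts, Lemma~\ref{lem:two}(ii) and a diagonal argument, the weak topology being metrizable on bounded sets.

By \eqref{recov}, $\limsup m_{\alpha_n}\le m_\sharp$. Take $(u_n,z_n)$ as in (iii), and extract a weak limit $u$ and a two-scale limit $Z$. Then \eqref{liminf} shows that $(u,Z)$ is optimal and that $m_{\alpha_n}\to m_\sharp$ along the subsequence. Since $\{\alpha_n\}$ was arbitrary, (ii) follows. As the total cost converges, so does each of its lower semicontinuous terms. Hence $\|u_n\|_{L^2(Q)}\to\|u\|_{L^2(Q)}$ and $\|z_n\|_{L^2(Q)}\to\|Z\|_{L^2(Q\times G)}$, which gives the strong convergence of $u_n$ and \eqref{defect}. Finally, if a subsequence of $z_n$ converges strongly, then \eqref{defect}, applied to it, yields $Z=\E Z$ and thus $m_\sharp=J_0(u,Z)\ge m_0$.
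\end{proof}

\begin{remark}
If the drug is prescribed, that is, if $\underline z=\overline z$, then $\Zs=\Zad$ and {\bf (CP$_\sharp$)} is {\bf (CP$_0$)}. This is the situation of \cite{CRS3}. For the convergence of the optimal values and controls, the boundedness of $z$ is therefore enough.
\end{remark}

\section{Comparison with the unrelaxed control problem}\label{sec:compare}

In this section we add the following smoothness conditions, which are also imposed in \cite{CRS3}.
\begin{itemize}
\item[\bf (A7)] There are $-\infty\le r_-<0<r_+\le+\infty$ such that $F_1\in C^3(r_-,r_+)$ and $F_1'(r)\to\pm\infty$ as $r\to r_\pm$. Moreover, $F_2\in C^3(\mathbb R)$, $h\in C^1(\mathbb R)$ with $h'$ Lipschitz continuous, $\sigma^0\in L^\infty(\Omega)$, and $r_-<\vp^0<r_+$ in $\overline\Omega$.
\end{itemize}
We first need the separation property of the unrelaxed system for merely bounded doses.

\begin{lemma}\label{lem:sep}
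Assume {\bf (A1)}--{\bf (A7)}. There is a compact interval in $(r_-,r_+)$ such that, for $\alpha=0$ and all admissible controls, $\vp$ is continuous in $\overline Q$ with values in this interval.
\end{lemma}

\begin{proof}
By \eqref{e1}, $\mu=M^{-1}(\eta+\tau f)$. Hence, with $\xi=F_1'(\vp)$,
\begin{equation}\label{ac}
\tau\dt\vp-\Delta\vp+\xi=M^{-1}\xi+y,\qquad y:=(I-M^{-1})(\chi\sigma-F_2'(\vp))+M^{-1}(\tau f-\Delta\vp).
\end{equation}
The norm of $M^{-1}$ in every $L^p(\Omega)$ is at most $1/M_0<1$, and $-\tau M^{-1}\Delta\vp=\vp-M_0M^{-1}\vp$. Writing $\|\cdot\|_p$ for the norm of $L^p(Q)$, we infer that
\[
\|y\|_p\le C(1+\|\vp\|_p+\|\sigma\|_p)\quad\text{for }2\le p\le\infty.
\]
In particular, $\|y\|_3\le C$ by \eqref{bd0}.

For $L\ge L_0:=\|F_1'(\vp^0)\|_{L^\infty(\Omega)}$, we test \eqref{ac} by $\vartheta_L:=\sign(\xi)(|\xi|-L)^+$, which is justified by truncation. This is a nondecreasing function of $\vp$ with a nonnegative primitive that vanishes at $\vp^0$. So the first two terms give a nonnegative contribution. Since $|\xi-\vartheta_L|\le L$,
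\[
\int_Q\vartheta_L\,M^{-1}\xi\le\frac1{M_0}\bigl(\|\vartheta_L\|_2^2+L\|\vartheta_L\|_1\bigr)=\frac1{M_0}\int_Q|\xi||\vartheta_L|.
\]
Consequently,
\begin{equation}\label{stamp}
\frac{\tau P}{M_0}\int_Q|\xi||\vartheta_L|\le\int_Q|y||\vartheta_L|.
\end{equation}
We integrate over $L\in(L_0,N)$. The function $v_N:=\int_{L_0}^N|\vartheta_L|\,dL$ is bounded by $\min\{\xi^2,N|\xi|\}$. Hence it belongs to $L^{3/2}(Q)$, and
\[
\|v_N\|_{3/2}^{3/2}\le\int_Q|\xi|v_N\le C\|y\|_3\|v_N\|_{3/2}.
\]
As $v_N\nearrow\frac12((|\xi|-L_0)^+)^2$, we get $\|\xi\|_3\le C$, and then $\|\mu\|_3\le C$.

By maximal $L^3$ regularity, $\vp-e^{t\Delta/\tau}\vp^0$ is bounded in $W^{2,1}_3(Q)\subset C^0(\overline Q)$, while $e^{t\Delta/\tau}\vp^0\in C^0([0,T];W)$. So $\vp$ is bounded in $C^0(\overline Q)$, and the right-hand side of \eqref{ss3} is bounded in $L^3(Q)+L^\infty(0,T;H)$. Duhamel's formula and the bound $\|e^{t\Delta}\|_{L^p\to L^\infty}\le Ct^{-3/(2p)}$ give $\|\sigma\|_\infty\le C$. Thus $\|y\|_\infty\le C$, and \eqref{stamp} forces $\vartheta_L=0$ once $\tau PL>M_0\|y\|_\infty$. Hence $|F_1'(\vp)|\le C$, and the assertion follows from {\bf (A7)}.
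\end{proof}

Now let $(u,Z)\in\Uad\times\Zs$, and write
\[
z:=\E Z,\qquad Y:=Z-z,\qquad Y_k:=\E[\bar g_kY],\qquad|Y|_2:=\|Y\|_{L^2(Q\times G)}.
\]
Let $U_0=(\vp_0,0,s_0)$ be the unrelaxed state for $(u,z)$, and set
\[
\beta:=F''(\vp_0)+\tau P(\tau P-2\chi)-\tau h'(\vp_0)z.
\]
This function is uniformly bounded by Lemma~\ref{lem:sep}. We define $a_Y:=\sum_ka_k$, where $a_k$ takes values in $\Pi_kH_{\mathbb C}$ and solves the linear ordinary differential equation
\begin{equation}\label{lin}
\tau^2\omega_k^2\,\dt a_k+\tfrac12\Pi_k\bigl((\lambda_k+\beta)a_k\bigr)=\tau\Pi_k\bigl(h(\vp_0)Y_k\bigr),\qquad a_k(0)=0.
\end{equation}

\begin{proposition}\label{prop:exp}
Assume {\bf (A1)}--{\bf (A7)}. There is a constant $K>0$, independent of $(u,Z)$ and of the weights in \eqref{cost}, such that
\begin{equation}\label{exp}
\Bigl|J_\sharp(u,Z)-J_0(u,z)-\ell(Y)-\frac{b_4}2|Y|_2^2\Bigr|\le\frac K2(b_1+b_2)|Y|_2^2,
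\end{equation}
where $\ell(Y):=b_2\bigl(\vp_0(T)-\widehat\vp_\Omega,\re a_Y(T)\bigr)$.
\end{proposition}

\begin{proof}
Since $\lambda_k\le\omega_k^2$, Gronwall's lemma gives $\omega_k^2\|a_k\|_{H^1(0,T;H_{\mathbb C})}\le C\|Y_k\|_{L^2(Q)}$, uniformly in $k$. By \eqref{orth} and Bessel's inequality, $\|a_Y\|_{H^1(0,T;W_{\mathbb C})}\le C|Y|_2$. Hence $w:=\re(ga_Y)$ satisfies
\begin{equation}\label{w}
\|w\|_{L^\infty(Q\times G)}\le C|Y|_2.
\end{equation}
Let $U$ be the state for $(u,Z)$ and $\widetilde U:=(\vp_0,a_Y,s_0)$. We claim that
\begin{equation}\label{second}
\|U-\widetilde U\|_{\cX}\le C|Y|_2^2.
\end{equation}

By Lemma~\ref{lem:sep} and \eqref{w}, there is $\delta_0>0$ such that $\vp_g[\widetilde U]=\vp_0+w$ stays in a fixed compact subset of $(r_-,r_+)$ whenever $|Y|_2\le\delta_0$. In this case $U'\mapsto\E(F_1'(\vp_0+w),\vp_g[U'])$ belongs to $\partial\Phi(\widetilde U)$. Let $\sigma_0,R_0,\eta_0,f_0$ be the quantities associated with $U_0$ and $z$. For $\widetilde U$ and $Z$ we then have $\sigma=\sigma_0+\tau Pw$, $R=R_0+P(\tau P-\chi)w$, and
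\begin{align*}
\eta&=\eta_0-\Delta w+(F''(\vp_0)-\chi\tau P)w+O(w^2),\\
f&=f_0+\bigl(P(\tau P-\chi)-h'(\vp_0)z\bigr)w-h(\vp_0)Y+O(w^2+|w||Y|).
\end{align*}
We insert these expressions in \eqref{av}. For test functions $(\psi',0,s')$, the terms that are linear in $(w,Y)$ have mean zero, and the terms of order zero cancel because $U_0$ is a solution. For test functions $(0,a',0)$, the terms of order zero have mean zero. By \eqref{orth}, the linear ones give
\[
\E\bigl(-\Delta w+\beta w-\tau h(\vp_0)Y,\re(ga')\bigr)=\sum_k\re\bigl(\tfrac12(\lambda_k+\beta)a_k-\tau h(\vp_0)Y_k,\Pi_ka'\bigr),
\]
which cancels the time derivative by \eqref{lin}. So only the quadratic remainders are left. By \eqref{w}, their norm in $L^2(0,T;\cV^*)$ is at most $C|Y|_2^2$, and \eqref{second} follows from \eqref{stab}. If $|Y|_2>\delta_0$, then the Lipschitz dependence on $Z$ gives $\|U-\widetilde U\|_{\cX}\le C|Y|_2\le C\delta_0^{-1}|Y|_2^2$.

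Finally, the drug cost of $Z$ exceeds that of $z$ by exactly $\frac{b_4}2|Y|_2^2$. Expanding the tracking terms, and using \eqref{second} and $|Y|_2\le C$, we arrive at \eqref{exp}.
\end{proof}

\begin{theorem}\label{thm:dich}
Assume {\bf (A1)}--{\bf (A7)}, and let $(u,z)\in\Uad\times\Zad$ have the unrelaxed state $\vp_0$. Then $\widehat J(u,z)<J_0(u,z)$ if
\begin{equation}\label{crit}
b_2(\vp_0(T)-\widehat\vp_\Omega)\ne0\quad\text{and}\quad\{\underline z<z<\overline z,\ h(\vp_0)>0\}\ \text{has positive measure in }Q.
\end{equation}
If $b_4\ge K(b_1+b_2)$, then $\widehat J(u,z)=J_0(u,z)$ whenever \eqref{crit} fails. In particular, $\widehat J=J_0$ and $m_\sharp=m_0$ if $b_2=0$ and $b_4\ge Kb_1$.
\end{theorem}

\begin{proof}
Assume \eqref{crit}, and choose $k$ with $\Pi_k(\vp_0(T)-\widehat\vp_\Omega)\ne0$. Let $q:[0,T]\to\Pi_kH$ solve
\[
-\tau^2\omega_k^2\,\dt q+\tfrac12\Pi_k\bigl((\lambda_k+\beta)q\bigr)=0,\qquad\tau^2\omega_k^2\,q(T)=b_2\Pi_k(\vp_0(T)-\widehat\vp_\Omega).
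\]
This is a linear homogeneous equation in a finite-dimensional space, so $q(t)\ne0$ for every $t$. Being an eigenfunction, $q(t)$ is real analytic in the connected set $\Omega$. Hence $q\ne0$ a.e.\ in $Q$. With $d:=\min\{z-\underline z,\overline z-z\}$ and $\delta\in(0,1]$, we put
\[
Y:=-\delta\,d\,\sign(q)\re g_k.
\]
Then $z+Y\in\Zs$ and $\E Y=0$. By \eqref{orth}, $Y_k=-\frac\delta2d\,\sign(q)$ and $Y_j=0$ for $j\ne k$. Testing \eqref{lin} by $q$, we find that
\[
\ell(Y)=\tau^2\omega_k^2\,(q(T),a_k(T))=-\frac{\delta\tau}2\int_Qh(\vp_0)\,|q|\,d.
\]
The integral is positive by \eqref{crit}, and $|Y|_2^2=O(\delta^2)$. Thus \eqref{exp} gives $J_\sharp(u,z+Y)<J_0(u,z)$ for small $\delta$.

Now suppose that \eqref{crit} fails, and let $Z\in\Zs$ have the mean $z$. If the first condition fails, then $\ell(Y)=0$. If the second fails, then $h(\vp_0)Y=0$, because $Y=0$ wherever $z$ equals one of the bounds. Hence $a_Y=0$, and again $\ell(Y)=0$. For $b_4\ge K(b_1+b_2)$, \eqref{exp} now yields $J_\sharp(u,Z)\ge J_0(u,z)$.
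\end{proof}

For optimal controls and constant bounds, the second condition in \eqref{crit} holds except in two trivial cases.

\begin{theorem}\label{thm:gap}
Assume {\bf (A1)}--{\bf (A7)}, let $b_2>0$, and let $\underline z<\overline z$ be constants. Suppose that {\bf (CP$_0$)} has an optimal control $(u^*,z^*)$, with state $\vp^*$, such that
\[
z^*\not\equiv\underline z,\qquad z^*\not\equiv\overline z,\qquad\vp^*(T)\ne\widehat\vp_\Omega.
\]
Then $\lim_{\alpha\searrow0}m_\alpha<m_0$.
\end{theorem}

\begin{proof}
We show that $z^*$ is continuous, by the usual adjoint argument. We work in the subspaces of $\cV$ and $\cH$ given by $a=0$, where $\cA_g$ and $\pi_g=\pi$ do not depend on $g$. Let $\cL(t)$ be the linearization at the optimal state $U^*$ of the operator $U\mapsto\cA_g(U;u^*,z^*)+\partial\Phi(U)$. Its coefficients $F''(\vp^*)$ and $h'(\vp^*)z^*$ are bounded by Lemma~\ref{lem:sep}. Hence $\cL$ satisfies the linear analogues of \eqref{lip} and \eqref{mon}, and Lions' theorem applies to $\cL$ and to its adjoint.

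Given $z\in\Zad$, put $\zeta:=z-z^*$, and let $D$ solve
\[
\la\dt D+\cL D,U'\ra=-(h(\vp^*)\zeta,\pi[U']),\qquad D(0)=0.
\]
Let $U_\delta$ be the state for $(u^*,z^*+\delta\zeta)$, and let $v$ be the first component of $U_\delta-U^*$. Then $v=O(\delta)$ in $C^0([0,T];H)\cap L^2(0,T;V)$. By Lemma~\ref{lem:sep} and Taylor's formula, $U_\delta-U^*-\delta D$ solves the linear equation with a right-hand side $(y_1,\psi')+(y_2,\pi[U'])$, where $|y_i|\le C(v^2+\delta|v|)$. Since $\|v^2\|_{V^*}\le C\|v\|\|v\|_V$, we have $U_\delta-U^*-\delta D=O(\delta^2)$ in $\cX$.

Next, let $\Theta\in\cW$ solve the adjoint problem
\[
-\la\dt\Theta,U'\ra+\la\cL U',\Theta\ra=b_1(\vp^*-\widehat\vp_Q,\psi'),\qquad(\Theta(T),U')_{\cH}=b_2(\vp^*(T)-\widehat\vp_\Omega,\psi').
\]
Then $p:=\pi[\Theta]$ belongs to $C^0([0,T];W)\subset C^0(\overline Q)$, and
\begin{equation}\label{pT}
p(T)=b_2M^{-1}(\vp^*(T)-\widehat\vp_\Omega).
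\end{equation}
Computing $\frac d{dt}(D,\Theta)_{\cH}$, we see that the derivative of the tracking terms in the direction $\zeta$ is $-\int_Qh(\vp^*)p\,\zeta$. Optimality gives $\int_Q(b_4z^*+b_5-h(\vp^*)p)(z-z^*)\ge0$ for all $z\in\Zad$, that is,
\begin{equation}\label{proj}
z^*=\max\bigl\{\underline z,\min\{\overline z,\ b_4^{-1}(h(\vp^*)p-b_5)\}\bigr\}.
\end{equation}
So $z^*$ is continuous on the connected set $\overline Q$. By assumption, the open set $\{\underline z<z^*<\overline z\}$ is therefore nonempty. On it, $h(\vp^*)p=b_4z^*+b_5>0$, whence $h(\vp^*)>0$. Thus \eqref{crit} holds, and Theorems~\ref{thm:gamma} and~\ref{thm:dich} give $\lim m_\alpha=m_\sharp\le\widehat J(u^*,z^*)<m_0$.
\end{proof}

If the target is the healthy state, the hypotheses can be read off from the data.

\begin{corollary}\label{cor:gap}
Assume {\bf (A1)}--{\bf (A7)} with the potential \eqref{log}. Let $h>0$ in $(-1,1)$, $\widehat\vp_\Omega\equiv-1$, $b_2>0$, $b_5=0$, $\underline z=0$, and let $\overline z\ge2b_2\sup h/(b_4M_0)$ be constant. Then $\lim_{\alpha\searrow0}m_\alpha<m_0$.
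\end{corollary}

\begin{proof}
Take any optimal control of {\bf (CP$_0$)}. By Lemma~\ref{lem:sep}, $0<\vp^*(T)-\widehat\vp_\Omega<2$ in $\overline\Omega$. The maximum principle and \eqref{pT} give $0<p(T)<2b_2/M_0$. By \eqref{proj}, $0<z^*(T)<\overline z$, and Theorem~\ref{thm:gap} applies.
\end{proof}

\begin{remark}
The mechanism can be seen in the adjoint systems of \cite[Sect.~4]{CRS3}. For $\alpha>0$, the adjoint variable $p$ solves a wave equation with zero terminal data, whereas its limit has the terminal value \eqref{pT}. This mismatch excites the frequencies $\omega_k/\sqrt\alpha$, and $p$ is shown there to converge only weakly. That is harmless for $u$, whose optimality condition involves another adjoint variable. The condition for $z$ contains $p$ itself.
\end{remark}

\section{An example without terminal cost}\label{sec:ex}

We finally show that the lower bound on $b_4$ in the last assertion of Theorem~\ref{thm:dich} cannot be omitted. We take the potential \eqref{log} and a drug that acts only where the tumor phase prevails:
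\[
h=0\ \text{ in }(-\infty,0],\qquad h>0\ \text{ in }(0,1).
\]
The function $h$ may be smooth, and $\Omega,\tau,\chi,P,k_1$ are arbitrary. Let $\sigma^0$ be constant, $\vp^0\equiv c\in(0,1/4]$, $T\le1$, and
\[
\underline u=\overline u=\underline z=0,\qquad\widehat\vp_Q\equiv-1,\qquad b_1=1,\qquad b_2=\kappa=0.
\]

\begin{theorem}\label{thm:ex}
In this setting, let $\varepsilon>0$, and let $c$ and $T$ be sufficiently small. Then there are $z_0,b_0>0$ such that the following holds for every constant $\overline z\ge z_0$.

{\rm(i)} For $\alpha=0$ and every nonnegative $z\in L^\infty(Q)$, we have $\|\vp(t)\|\le\varepsilon$ in $[0,T]$.

{\rm(ii)} For every sequence $\alpha_n\searrow0$ there are $z_n\in\Zad$ and $t_n\in[0,T]$ such that the associated states satisfy $\vp_n(t_n)\to-1$ in $H$. In particular, no separation property holds uniformly in $\alpha$ and $z\in\Zad$.

{\rm(iii)} If $b_4+b_5\le b_0$, then $m_0>0$ and $\lim_{\alpha\searrow0}m_\alpha\le(\frac38+\varepsilon)\,m_0$.
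\end{theorem}

\begin{proof}
In this proof, the constants $C$, $C_1$ and those implicit in $O(\cdot)$ are also independent of $c$, $T$, $\overline z$ and of the number $N$ introduced below.

\smallskip\noindent{\bf Step 1: The unrelaxed system.}
Put $X(t):=\max_{[0,t]}\|\sigma\|$. We test \eqref{e1} by $B\vp$ and use
\[
|\vp|\le1,\qquad h(\vp)z\,\vp\ge0,\qquad(\xi,-\Delta\vp)\ge0,\qquad\xi\vp\ge\tfrac12|\xi|-C.
\]
With Young's inequality, this gives
\begin{equation}\label{x1}
\|\vp(t)\|^2+\int_0^t\bigl(\|\Delta\vp\|^2+\|\xi\|_{L^1(\Omega)}\bigr)\le C\bigl(c^2+t+tX(t)^2\bigr).
\end{equation}
Integrating \eqref{e1} over $\Omega\times(0,t)$, we deduce that $\int_0^t\int_\Omega h(\vp)z\le C(1+tX(t)^2)$. Next, \eqref{e3} reads
\[
\dt s-\Delta s=-P\Delta B^{-1}\vp-\chi\Delta\vp-R+PB^{-1}(R-h(\vp)z).
\]
Since $W\subset L^\infty(\Omega)$, the operator $B^{-1}$ is bounded from $L^1(\Omega)$ to $H$. The right-hand side is thus bounded in $L^1(0,t;H)$ by $C(1+tX(t)^2)$. Therefore $X(t)\le C_1(1+tX(t)^2)$. If $T\le1/(8C_1^2)$, the continuous function $X$ cannot reach $2C_1$, and \eqref{x1} yields
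\begin{equation}\label{x2}
\|\vp(t)\|\le C(c+\sqrt T),\qquad m_0\ge\frac{|Q|}2\bigl(1-C(c+\sqrt T)\bigr).
\end{equation}
This proves (i).

\smallskip\noindent{\bf Step 2: Homogeneous solutions of the averaged system.}
Write $g_0=e^{i\theta}$, where $\theta$ is uniformly distributed in $(-\pi,\pi]$. Let $Z=Z(t,\theta)$ be even in $\theta$. We claim that $\psi,a,s$ are real and independent of $x$.

The proof of Theorem~\ref{thm:wp} gives a solution $U$ to \eqref{av} restricted to the space of triples of real constants. Let $U''$ be the projection of $U'\in\cV$ onto this space, obtained by taking spatial means and real parts. By symmetry in $\theta$, the functional $\dt U+\E\cA_g$ takes the same value at $U'$ and $U''$. By Jensen's inequality and the same symmetry, $\Phi(U')\ge\Phi(U'')$. Hence $U$ solves the full system, which proves the claim.

Put $y_\pm:=\psi\pm a$, so that
\[
\vp:=\vp_g[U]=y_+\cos^2(\theta/2)+y_-\sin^2(\theta/2).
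\]
As long as $|y_+|\le1/2$ and $|y_-|<1$, the system is
\[
M_0\dot\psi=\E[f-P\eta],\qquad M_0\dot a=-\E[(f+\eta/\tau)\cos\theta],\qquad\dot s=-\E[h(\vp)Z].
\]
In this region $\frac12\cos^2(\theta/2)\le1\pm\vp\le2$, and so
\begin{equation}\label{x3}
\E|F_1'(\vp)|\le\E\ln\frac4{\cos^2(\theta/2)}\le C,
\end{equation}
however close $y_-$ is to $-1$. It follows that $\frac d{dt}(s-M_0\psi)=O(1+|s|)$, whence $|s|\le C$, and then
\begin{equation}\label{x4}
M_0\dot y_\pm=-\E\bigl[(1\mp\cos\theta)\,h(\vp)Z\bigr]+O(1).
\end{equation}

\smallskip\noindent{\bf Step 3: Pulses at the maximum of the oscillation.}
For large $N$, let $Z=z_0:=\pi N^{3/2}$ if $|\theta|\le N^{-1/2}$, and $Z=0$ otherwise. Then $\E Z=N$. We have $y_\pm(0)=c$. Let $t_*$ be the first time at which $|y_+-c|=c/4$, or $|y_-|=1$, or $t=T$.

On the support of $Z$ we have $1-\cos\theta\le1/(2N)$. For $t<t_*$ and $N\ge2/c$, this implies $\vp\in[c/2,3c/2]$ there, and thus $h(\vp)\ge h_c:=\min_{[c/2,3c/2]}h>0$. By \eqref{x4},
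\[
|\dot y_+|\le C,\qquad M_0\dot y_-\le C-h_cN\qquad\text{in }(0,t_*).
\]
For large $N$, the function $y_-$ is therefore decreasing, $t_*\le4M_0/(h_cN)<T$, and $|y_+(t_*)-c|\le Ct_*<c/4$. Consequently, $y_-(t_*)=-1$. We redefine $Z:=0$ for $t>t_*$, which does not change the solution in $[0,t_*]$.

Take $z_n$ from Lemma~\ref{lem:two}(iii), and choose $t_n\to t_*$ with $\cos(\omega_0(t_n-T)/\sqrt{\alpha_n})=-1$ for large $n$. Theorem~\ref{thm:states} gives $\vp_n(t_n)-y_-(t_n)\to0$ in $H$, which proves (ii).

\smallskip\noindent{\bf Step 4: The cost.}
For $t>t_*$, the function $s$ is constant, and $|\psi|+|a|\le1$ because $\Phi(U)$ is finite. We test \eqref{av} by $U-U(t_*)$ and use $\Phi(U(t_*))\le2|\Omega|\ln2$. This gives $\frac d{dt}\|U-U(t_*)\|_{\cH}^2\le C$. Hence
\[
|\psi+\tfrac12|+|a-\tfrac12|\le C(c+\sqrt T)\quad\text{in }[t_*,T].
\]
The integrand $(1+\psi)^2+\frac12a^2$ equals $3/8$ at $(\psi,a)=(-\frac12,\frac12)$, so that
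\[
m_\sharp\le J_\sharp(0,Z)\le\frac{|Q|}2\Bigl(\frac38+C(c+\sqrt T)+C\,\frac{t_*}T+b_4z_0^2+2b_5z_0\Bigr).
\]
We choose first $c$ and $T$ small, then $N$ large, and finally $b_0$ small. Assertion (iii) then follows from \eqref{x2} and Theorem~\ref{thm:gamma}.
\end{proof}

\begin{remark}
Estimate \eqref{x3} explains the loss of separation. The singularity of $F_1'$ is integrable along the oscillation, so the averaged force remains finite when the lowest value of the oscillation reaches $-1$. At such states, the averaged logarithmic potential confines the phase field in the manner of an obstacle. This is why \eqref{av} is formulated as an inclusion even if $\partial F_1$ is single-valued.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Al} G. Allaire, Homogenization and two-scale convergence, \emph{SIAM J. Math. Anal.} {\bf 23} (1992), 1482--1518.

\bibitem{AG} Z. Artstein, V. Gaitsgory, Tracking fast trajectories along a slow dynamics: a singular perturbations approach, \emph{SIAM J. Control Optim.} {\bf 35} (1997), 1487--1507.

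\bibitem{Br} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, Amsterdam, 1973.

\bibitem{CG} J. Casado-D\'{\i}az, I. Gayte, The two-scale convergence method applied to generalized Besicovitch spaces, \emph{Proc. R. Soc. Lond. A} {\bf 458} (2002), 2925--2946.

\bibitem{CRS1} P. Colli, E. Rocca, J. Sprekels, On the hyperbolic relaxation of the chemical potential in a phase field tumor growth model, arXiv:2511.21489 (2025).

\bibitem{CRS2} P. Colli, E. Rocca, J. Sprekels, Optimal control of a tumor growth model with hyperbolic relaxation of the chemical potential, arXiv:2603.14960 (2026).

\bibitem{CRS3} P. Colli, E. Rocca, J. Sprekels, Asymptotic analysis of an optimal control problem for a phase field tumor growth model with hyperbolic relaxation of the chemical potential, arXiv:2610.04380 (2026).

\bibitem{CS1} P. Colli, J. Sprekels, Hyperbolic relaxation of the chemical potential in the viscous Cahn--Hilliard equation, arXiv:2408.16332 (2024).

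\bibitem{CS2} P. Colli, J. Sprekels, On the optimal control of viscous Cahn--Hilliard systems with hyperbolic relaxation of the chemical potential, arXiv:2503.15444 (2025).

\bibitem{DV} A. L. Dontchev, V. M. Veliov, Singular perturbation in Mayer's problem for linear systems, \emph{SIAM J. Control Optim.} {\bf 21} (1983), 566--581.

\bibitem{Ga} V. Gaitsgory, Suboptimization of singularly perturbed control systems, \emph{SIAM J. Control Optim.} {\bf 30} (1992), 1228--1249.

\bibitem{GT} G. Guatteri, G. Tessitore, Singular limit of BSDEs and optimal control of two scale stochastic systems in infinite dimensional spaces, \emph{Appl. Math. Optim.} {\bf 83} (2021), 1025--1051.

\bibitem{HZO} A. Hawkins-Daarud, K. G. van der Zee, J. T. Oden, Numerical simulation of a thermodynamically consistent four-species tumor growth model, \emph{Int. J. Numer. Methods Biomed. Eng.} {\bf 28} (2012), 3--24.

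\bibitem{HKM} G. Huang, S. Kuksin, A. Maiocchi, Time-averaging for weakly nonlinear CGL equations with arbitrary potentials, in \emph{Hamiltonian Partial Differential Equations and Applications}, Fields Inst. Commun. {\bf 75}, Springer, 2015, 323--349.

\bibitem{Me} S. M. Meerkov, Principle of vibrational control: theory and applications, \emph{IEEE Trans. Automat. Control} {\bf 25} (1980), 755--762.

\bibitem{Ng} G. Nguetseng, A general convergence result for a functional related to the theory of homogenization, \emph{SIAM J. Math. Anal.} {\bf 20} (1989), 608--623.

\bibitem{Sch} S. Schochet, Fast singular limits of hyperbolic PDEs, \emph{J. Differential Equations} {\bf 114} (1994), 476--512.

\bibitem{Sw} A. \'Swi\c{e}ch, Singular perturbations and optimal control of stochastic systems in infinite dimension: HJB equations and viscosity solutions, \emph{ESAIM Control Optim. Calc. Var.} {\bf 27} (2021), Paper No.~6.

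\end{thebibliography}

\end{document}
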